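# Punishment Spirals: Stability and Efficiency Limits of Self-Enforcing Protocols in Smooth Games

Claude

*Autonomous unpublished manuscript*

***Abstract*—A distributed protocol can discourage selfish stations by answering aggression with aggression, but a punishment may then be mistaken for an offence and be punished in turn. We determine how far this spiral can be avoided. We consider $N$ stations with scalar actions, smooth payoffs and discount factor $\delta$, and an interior target at which the total payoff is stationary and every station is tempted to deviate. With exact observations, smooth controllers that resist all coalitions of up to $N-1$ stations have a closed-loop pole of modulus at least $1/\delta$. The threshold is exact: if patient stations can jam and the target is nondegenerate, $N-2$ stations can be resisted with all poles at zero. We then allow arbitrary strategies and add independent private Gaussian measurement errors. In regular concave two-station dilemmas, the best Nash equilibrium loses welfare of order $\sqrt{(1-\delta)/\log(1/(1-\delta))}$, with or without communication, and we find the constant within a factor $\sqrt2$. If the same measurements are public, the loss is only of order $1-\delta$. For any $N$ stations that can jam, the slower rate also governs approximate resistance to coalitions. The results on coalitions apply to the choice of access probabilities in Distributed Opportunistic Scheduling.**

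## I. Introduction

In Distributed Opportunistic Scheduling (DOS) [2], stations contend by random access, and the winner transmits only if its channel is good. A station that raises its access probability gains at the expense of the rest. Banchs, García-Saavedra, Serrano and Widmer [1] address this with DOC, an algorithm in which each station runs a feedback controller that becomes more aggressive when others take too much channel time.

The main difficulty identified in [1] is that a weak reaction fails to deter, while a strong one provokes further reactions. It is treated there as a matter of controller design. However, the matrix in Eq. (57) of [1] annihilates the all-ones vector, so the linearized loop keeps a pole at $z=1$. This pole is present in Eqs. (63)–(64) of [1], but is missing from the polynomial used to prove stability. We show that there is a general obstacle, with a simple cause: a station cannot distinguish a neighbor that cheats from one that reacts honestly to a false impression.

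The closest protocols are the following. The algorithm of [3] for 802.11 is globally asymptotically stable and protects long-run throughput against one selfish station; its analysis assumes exact measurements. The review protocols of [4] allow private signals, but then deter only constant deviations. Equilibria in continuous reaction functions are studied in [5], [6].

In repeated games with private monitoring, efficiency is known to be approachable as $\delta\to1$ under various conditions [7]–[10]. The speed of convergence is studied for public signals by Hörner and Takahashi [11], and by Sugaya and Wolitzky [12], whose work is the most relevant to ours. They compare public signals with signals seen directly by a mediator and find, under an identification condition, the same power of $1-\delta$. The order $\sqrt{(1-\delta)/\log(1/(1-\delta))}$ appears there for payoff frontiers with a kink, while smooth frontiers give $1-\delta$. In our model the signals are held by the selfish stations themselves, and this changes the power.

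Our contributions, under conditions defined in Section II, are:

1) Smooth controllers cannot be both exponentially stable and resistant to $N-1$ colluding stations. For symmetric designs in symmetric games, the conflict already arises with one selfish station (Theorem 1).
2) With jamming, a nondegenerate target and $\delta$ near 1, an asymmetric design resists $N-2$ stations and has all its poles at zero (Theorem 2).
3) In regular two-station games with Gaussian errors, private measurements make the efficiency loss polynomially larger than public ones, whatever messages are exchanged (Theorems 3 and 5). In dilemmas, an exact equilibrium without messages attains the lower bound within a factor $\sqrt2$ (Theorem 4).
4) For $N$ stations with jamming and private Gaussian errors, we find the optimal order of the larger of two quantities: the mean-square distance from the target and the gain available to a coalition (Theorem 6).

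Section II presents the model. Section III analyzes stability. Section IV treats two stations with private measurements, Section V treats public measurements and larger networks, and Section VI concludes.

## II. System Model

### A. The game

In interval $t=0,1,\dots$, station $k\in\{1,\dots,N\}$ chooses $a_k(t)\in[0,1]$ and obtains $u_k(a(t))$, where $u_k\in C^2([0,1]^N)$ and $N\ge2$. It maximizes the expectation of
$$U_k=(1-\delta)\sum_t\delta^tu_k(a(t)).$$
We write $u_S$ and $U_S$ for sums over a set $S$, and $W=\sum_ku_k$. The game is common knowledge. We fix a target $a^*\in(0,1)^N$, put $u^*=u(a^*)$, and assume throughout that
$$\nabla W(a^*)=0,\qquad g_k:=\partial_ku_k(a^*)\ne0\quad\text{for all }k. \tag{1}$$
After rescaling payoffs, the first condition holds at any interior Pareto optimum with positive multipliers. Some results need further conditions:

- *Jamming:* all $u_k^*$ are positive, and each station has an action that gives every other station payoff 0, whatever they play.
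- *Nondegenerate:* the Jacobian of $u$ at $a^*$ has rank $N-1$, and $v^\top\nabla^2W(a^*)v<0$ for a unit vector $v$ in its kernel.
- *Regular:* the target is nondegenerate and is the unique maximizer of $W$, with negative definite Hessian. Each $u_k$ is concave in $a_k$, and the other stations have actions $b_{-k}$ with $\max_{a_k}u_k(a_k,b_{-k})<u_k^*$.
- *Dilemma:* the game is regular, $N=2$, and the punishing actions can be chosen so that $u_k(b_k,a^*_{-k})>u_k^*$ for both $k$.

For example, the congestion or Cournot game $u_i=a_i(1-a_i-\gamma a_j)$, $0<\gamma<1$, is a dilemma with $a_i^*=1/(2+2\gamma)$ and $b_i=1/(2+\gamma)$.

Constants denoted by $C$ do not depend on $\delta$ or on the strategies, and may change from line to line.

### B. The DOS game

Fix the rate thresholds and let $a_k$ be the access probability. With $\theta_k=\log(a_k/(1-a_k))$, the throughput in Eq. (1) of [1] is
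$$r_k=\frac{l_ke^{\theta_k}}{Z},\qquad Z=\tau\prod_j(1+e^{\theta_j})+\sum_j(T_j-\tau)e^{\theta_j},$$
where $l_k>0$ and $T_j\ge\tau>0$ are constants. Let $a^*$ be the exact proportionally fair point, which maximizes $\prod_kr_k$ and is therefore interior. Put $u_k=r_k/r_k(a^*)$.

At $a^*$ we have $\partial\log Z/\partial\theta_k=1/N$, so the Jacobian of $u$ in the coordinates $\theta$ is $I-\mathbf 1\mathbf 1^\top/N$. This gives (1) and the rank condition. The Hessian of $\log Z$ is positive definite, so $W$ has negative second derivative along $\mathbf 1$. The target is thus nondegenerate, and $a_k=1$ is a jamming action. Theorems 1, 2 and 6 therefore apply to this game.

## III. Stability Analysis

In this section actions are observed exactly. Station $k$ runs a controller with a finite-dimensional state:
$$a_k(t)=h_k(s_k(t)),\qquad s_k(t+1)=f_k(s_k(t),a(t)).$$
A *smooth protocol* consists of such controllers, started at a fixed point $s^*$ with output $a^*$. The maps must be $C^1$ near this point, and are arbitrary elsewhere. Write $F_s,F_a,H$ for the derivatives of $f$ and $h$ there. The *poles* are the eigenvalues of $A=F_s+F_aH$.

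A protocol is *$m$-resilient* if no set of at most $m$ stations has a joint deviation that strictly benefits all its members. Deviations need not be smooth. In Theorem 1, $\delta=1$ stands for the long-run average payoff used in [1].

### A. Deterrence forces a pole

**Theorem 1.** *Let $0<\delta\le1$. Every $(N-1)$-resilient smooth protocol has a pole of modulus at least $1/\delta$. If the game, target and protocol are invariant under relabeling the stations, the same holds for every 1-resilient smooth protocol.*

*Proof:* Suppose all poles have modulus less than $1/\delta$, and first let $\delta<1$. Let station $k$ start from $s_k^*+\varepsilon\eta_k$, add $\varepsilon\zeta_k$ to its first action, and otherwise run its controller. The discounted sums $\hat s,\hat x$ of the linearized state and action displacements are the unique solution of
$$\hat s=\eta+\delta(F_s\hat s+F_a\hat x),\qquad \hat x=H\hat s+\zeta. \tag{2}$$

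The derivative of $U_j$ at $\varepsilon=0$ is $(1-\delta)\nabla u_j(a^*)\cdot\hat x$. To justify this, choose $\mu\in(1,1/\delta)$ above the spectral radius of $A$. In a suitable norm the closed loop is $\mu$-Lipschitz near $s^*$. Since payoffs are bounded, $|u_j(a(t))-u_j^*|\le C|\varepsilon|\mu^t$ for all $t$, even after the state leaves this neighborhood. Dominated convergence applies.

For $\delta=1$, add the two perturbations in every interval. The stable loop converges to a nearby fixed point whose derivative in $\varepsilon$ solves (2). The payoff derivative is then $\nabla u_j(a^*)\cdot\hat x$.

Every $\hat x\in\mathbb R^N$ occurs in (2): take $\hat s=0$, $\zeta=\hat x$ and $\eta=-\delta F_a\hat x$. Hence $V_1+\dots+V_N=\mathbb R^N$, where $V_k$ is the subspace of responses that station $k$ can produce alone.

Draw an arc $k\to j$, with loops allowed, if $\nabla u_j(a^*)$ does not vanish on $V_k$. By (1), every vertex has an incoming arc, so there is a directed cycle. Let $S$ be a shortest one. It has no chords, so each member affects, to first order, its successor and no other member. Let each member choose a perturbation that benefits its successor. For small $\varepsilon>0$, all members strictly gain. The first-order gains of the $N$ stations sum to zero, so $|S|\le N-1$. This proves the first claim.

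For the second, the equations in (2) that belong to stations other than $k$ are linearly independent, and have one more unknown than their number. Thus $\dim V_k\le1$, and the $V_k$ are $N$ independent lines. By symmetry, a transposition fixing $k$ sends a generator of $V_k$ to itself or to its negative. In the latter case its coordinates sum to zero, and by symmetry all $N$ lines lie in one hyperplane, which is impossible. So $k$ affects all other stations equally. As the effects sum to zero, a vertex without a loop has no outgoing arc. Some vertex therefore has a loop, and that station gains alone. ∎

For $\delta<1$, such a protocol is unstable: in the linearized loop, some disturbance grows at least at the rate of interest. For $\delta=1$, it cannot be exponentially stable. The first claim also holds for vector actions, with the same proof.

### B. Algorithm design

We now resist $N-2$ stations, for $N\ge3$. Arrange stations $1,\dots,N-1$ in a ring, and let $j^+$ be the successor of $j$. Each fixes the payoff of its successor, in the manner of an equalizer strategy [13]. Station $N$ receives the remainder, like the budget breaker of [14].

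Station $j<N$ keeps the account
$$\delta w_j(t+1)=w_j(t)+u_{j^+}(a(t))-u^*_{j^+},\qquad w_j(0)=0. \tag{3}$$
Put $x(t)=a(t)-a^*$, with $x(t)=0$ for $t<0$, and define the delay operator $(\nu x)(t)=x(t-1)/\delta$. Let $J$ have rows $J_j=\nabla u_{j^+}(a^*)$, $j<N$. For a nondegenerate target, $J$ has rank $N-1$ and kernel $\mathbb Rv$.

Fix a large $K$. Since $g_N\neq0$, the vector $v$ is not parallel to the coordinate vector $e_N$. Choose $\phi$ with $\phi\cdot e_N=1$ and $\phi\cdot v=1/K$, and set
$$M_1(\nu)=I+\nu(Kv-e_N)\phi^\top.$$
Then $\det M_1\equiv1$ and $JM_1(1)=[J'\;\,0]$ with $J'$ invertible.

Choose a diagonal matrix $\operatorname{diag}(d_j)$ with determinant $\det J'$. Write $J'^{-1}\operatorname{diag}(d_j)$ as a product of elementary shear matrices. Multiplying the off-diagonal entry of each factor by $\nu$ gives a polynomial matrix $M_2(\nu)$. The matrix $M=M_1\operatorname{diag}(M_2,1)$ has determinant 1, so $Q=M^{-1}$ is also polynomial. Writing $Q_j$ for its rows, we have
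$$Q(0)=I,\qquad Q_j(1)=J_j/d_j\ \ (j<N),\qquad M(\nu)e_N=(1-\nu)e_N+K\nu v. \tag{4}$$
In particular $R_j(\nu)=(Q_j(\nu)-\nu J_j/d_j)/(1-\nu)$ is polynomial, with $R_j(0)=e_j^\top$.

Each station obtains its action, clipped to $[0,1]$, from its own equation among
$$R_j(\nu)x+w_j/d_j=0\quad(j<N),\qquad Q_N(\nu)x=0. \tag{5}$$
It needs only its account and finitely many past actions. Finally, fix a small $r>0$. After the first interval $t_0$ with $|x(t_0)|>r$, every station jams forever.

**Theorem 2.** *Let $N\ge3$, and assume jamming and a nondegenerate target. For suitable $K,r$ and all $\delta<1$ close to 1, this smooth protocol is $(N-2)$-resilient and all its poles are zero.*

*Proof:* Take $r$ smaller than the distance from $a^*$ to the boundary, so that no clipping occurs before $t_0$. Applying $1-\nu$ to (5) and using (3) gives, for each honest $j<N$ and $t<t_0$,
$$(Q_j(\nu)x)(t)=O(|x(t-1)|^2). \tag{6}$$
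In the linearized loop, once the stored actions have been overwritten, we thus have $Q(\nu)x=0$. Since $M$ is polynomial, $x$ vanishes after a bounded number of steps, and by (5) so do the accounts. Hence $A$ is nilpotent.

Consider a coalition of at most $N-2$ stations that meets the ring. It contains some $j^+$ with $j$ honest. By (3),
$$\sum_{t'<t}\delta^{t'}\big(u_{j^+}(a(t'))-u^*_{j^+}\big)=\delta^tw_j(t).$$
By (5) and (3), $|w_j(t)|\le C$ for $t\le t_0+1$. If $t_0=\infty$, station $j^+$ gains exactly zero. Otherwise its gain, divided by $1-\delta$, is at most
$$C\delta^{t_0}-\delta^{t_0+1}u^*_{j^+}/(1-\delta), \tag{7}$$
which is negative for $\delta$ close to 1.

It remains to consider station $N$ alone. Put $\|x\|^2=\sum_{t<t_0}\delta^t|x(t)|^2$ and $\iota=Q_N(\nu)x$, and read $\delta^\infty$ as 0. We have $\|\iota\|\le\|\nu\iota\|+C_K\delta^{t_0/2}$. From $x=MQx$, (4) and (6),
$$x=Kv\,\nu\iota+e,\qquad \|e\|\le2\|\nu\iota\|+C_Kr\|x\|+C_K\delta^{t_0/2}.$$
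Also $K\|\nu\iota\|\le\|x\|+\|e\|$. Taking $K$ large and then $r$ small gives $\|e\|\le\varepsilon\|x\|+C\delta^{t_0/2}$ for any prescribed $\varepsilon>0$.

By nondegeneracy, near the target
$$W(a^*+x)-W(a^*)\le-c_0|x|^2+C_0\operatorname{dist}(x,\mathbb Rv)^2,$$
where $c_0,C_0>0$ depend only on the game. For small $\varepsilon$, the discounted excess of $W$ before $t_0$ is therefore at most $C\delta^{t_0}$. The excess of each ring station is $O(\delta^{t_0})$ in absolute value, so that of station $N$ is at most $C\delta^{t_0}$. We conclude as in (7). ∎

## IV. Game Theoretic Analysis with Private Measurements

Theorem 1 leaves open whether discontinuous or randomized strategies can avoid the spiral at little cost. We now allow all strategies, and let the disturbances be measurement errors. After interval $t$, station $i$ observes only
$$y_{ik}(t)=a_k(t)+\sigma_k\xi_{ik}(t),\qquad k\ne i,$$
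where $\sigma_k>0$ and the $\xi_{ik}(t)$ are independent standard normal variables. Payoffs are not observed separately.

Our lower bounds allow free messages, shared randomness, and a mediator that sees only messages. A deviation may change both actions and messages. Let $\gamma_S$ be the supremum of the gain in $EU_S$ over joint deviations of $S$, whose members pool their information. A Nash equilibrium has $\gamma_{\{k\}}=0$ for all $k$. Define
$$\ell=W(a^*)-\sum_kU_k,\qquad D=(1-\delta)\sum_t\delta^t|a(t)-a^*|^2,$$
$$s_0=\sqrt{\frac{1-\delta}{1+\delta}},\qquad \varrho=\sqrt{\frac{1-\delta}{2\log(1/(1-\delta))}}.$$
We call $E\ell$ the *loss*. By (1), $|\ell|\le CD$. In a regular game we also have $D\le C\ell$. We write $\varphi$ and $\bar\Phi$ for the standard normal density and upper tail.

### A. Lower bound

Split the stations into two sides, $S_1=\{1\}$ and its complement $S_2$. Suppose that each side happens to overestimate the other's aggressiveness. Either side could have produced this history by cheating, so both must be penalized, and the penalty cannot be a transfer between them. This is the logic of Radner, Myerson and Maskin [15]. Here it applies even though every station's action is measured separately.

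Call $(i,k)$ *crossing* if $i$ and $k$ are on different sides, and let $S(k)$ be the side of $k$. Fix $\alpha\in\mathbb R^N$ with $\sum_{\rm crossing}(\alpha_k/\sigma_k)^2=1$. With $c_t=\sqrt{1-\delta^2}\,\delta^t$, put
$$\Gamma=\sum_k\alpha_k\,\partial_ku_{S(k)}(a^*),\qquad \Xi=\sum_tc_t\sum_{\rm crossing}\frac{\alpha_k}{\sigma_k}\xi_{ik}(t).$$
The variable $\Xi$ is standard normal.

**Lemma 1.** *Let $\delta$ be close to 1, $ED\le\varepsilon\le e^{-2}$ and $0<x\le(\log(1/\varepsilon))^{-1/2}$. With $M=e^{x\Xi-x^2/2}$,*
$$xs_0\big(\Gamma-C\sqrt\varepsilon-Cs_0\big)\le\gamma_{S_1}+\gamma_{S_2}+E[(M-1)\ell]+Cx\varepsilon. \tag{8}$$

*Proof:* Let $r$ be half the distance from $a^*$ to the boundary. Side $S$ deviates by running the honest programs of its members, with three changes:

- When the program of $k$ outputs $a_k(t)$, the station plays $a_k(t)+xc_t\alpha_k\chi_k(t)$, where $\chi_k(t)=\mathbf 1\{|a_k(t)-a_k^*|\le r\}$.
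- It adds $xc_t\alpha_l$ to each measurement of an outsider $l$ before passing it to a program.
- It removes its own offsets from measurements of its members.

The inputs and outputs of all programs then evolve as in honest play, except that the crossing errors have a predictable drift. Their law has density $M_S=\exp(x\Xi_S-x^2V_S/2)$ with respect to honest play. Here $\Xi_S$ is $\Xi$ with the terms for $k\in S$ multiplied by $\chi_k(t)$, and $V_S$ is its predictable quadratic variation. Note that $0\le1-V_S\le CD$.

Let $\Gamma_S$ be the part of $\Gamma$ with $k\in S$. Since $(1-\delta)\sum_t\delta^tc_t=s_0$, expanding the payoff in the offsets gives
$$E[M_SU_S]+xs_0\big(\Gamma_S-CE[M_S\sqrt D]-Cs_0\big)\le EU_S+\gamma_S. \tag{9}$$

Put $p=\log(1/\varepsilon)$. If $M'$ is the density of a Gaussian drift with total squared size at most $4x^2$, then $\|M'\|_p\le e^{2(p-1)x^2}\le e^2$. As $D$ is bounded, Hölder's inequality gives
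$$E[M'D]\le C\varepsilon^{1-1/p}\le C\varepsilon. \tag{10}$$
In particular $E[M_S\sqrt D]\le C\sqrt\varepsilon$.

Next we replace $M_S$ by $M$. Both have second moment at most $e^{x^2}$. Moreover $MM_S=M'e^{x^2V_S}$, where $M'$ is the density for the sum of the two drifts. By (10),
$$E(M-M_S)^2\le2E\big[M'(e^{x^2}-e^{x^2V_S})\big]\le Cx^2\varepsilon.$$
Since $(U_S-u_S^*)^2\le CD$ and $EM=EM_S$, Cauchy–Schwarz gives $|E[(M-M_S)U_S]|\le Cx\varepsilon$. Adding (9) over the two sides yields (8). ∎

**Theorem 3.** *In a regular game with two stations and private measurements, every Nash equilibrium, with or without messages or a mediator, satisfies*
$$E\ell\ge\Big(\sqrt{g_1^2\sigma_1^2+g_2^2\sigma_2^2}-o(1)\Big)\varrho\qquad\text{as }\delta\to1,$$
*uniformly over equilibria.*

*Proof:* Choose $\alpha_k$ proportional to $\sigma_k^2g_k$, so that $\Gamma$ is the square root above. We may assume $E\ell\le\Gamma\varrho$, and then Lemma 1 applies with $\varepsilon=C\varrho=o(s_0)$. Both gains are zero. Dividing (8) by $x$ and letting $x\to0$ gives
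$$(\Gamma-o(1))s_0\le E[\ell\,\Xi].$$
We finish with a tail bound, in the spirit of [12]. Since $0\le\ell\le C$, we have $E[\ell\,\Xi]\le zE\ell+C\varphi(z)$ for every $z>0$. Take $z^2=\log\frac1{1-\delta}+2\log\log\frac1{1-\delta}$. Then $\varphi(z)=o(s_0)$ and $s_0/z\sim\varrho$. ∎

### B. Rationale behind the algorithm

To attain this order without messages, a station must be willing to punish on private evidence. We follow the belief-free method of [7], combined with review blocks as in [9], [16]. Each station has a good mode and a bad mode, and makes the other indifferent between cooperating and punishing.

Two difficulties remain. First, both actions must be exactly optimal within a continuum, at a very small cost. Second, large deviations must be punished soon, whereas small ones are best tested over a long period whose results stay secret [17]. Early punishments would leak those results.

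For the second difficulty we split each measurement into two independent ones by adding and subtracting artificial noise, a device from selective inference [18]. One copy drives the early punishments, and the other drives a hidden test. The first difficulty is handled by the following lemma.

**Lemma 2.** *Fix distinct $a,b\in[0,1]$, a number $h$, and $\eta>0$. Let $\psi=\psi_s\in C^2[0,1]$ satisfy, as $s\to0$: $\limsup\max\psi<h$; $\psi''\le C/s$; and $\psi(c),\psi'(c)=O(1)$ for $c\in\{a,b\}$. Let $E_m$ denote expectation for $Y\sim\mathcal N(m,s^2)$. For small $s$ there is a function $\pi$ with $E_m\pi(Y)\ge\psi(m)$ on $[0,1]$, with equality at $a$ and $b$, and*
$$\min_{c\in\{a,b\}}\big(\psi(c)-2s|\psi'(c)|\big)-\frac{C'\eta s}{\sqrt{\log(1/s)}}\le\pi\le h, \tag{11}$$
*where $C'$ does not depend on $\eta$.*

*Proof:* Call a quantity negligible if it is $O(s^n)$ for every $n$. Define $z$ by $2\bar\Phi(z)=\eta s/\sqrt{\log(1/s)}$, so that $z^2\sim2\log(1/s)$. Set $\pi(y)=\alpha_c+\alpha_c'\operatorname{sign}(y-c)$ in each window $|y-c|\le zs$, and $\pi=h$ elsewhere.

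For standard normal $\xi$, put
$$J(x)=\Pr(|x+\xi|>z),\qquad I(x)=E[\operatorname{sign}(x+\xi);\,|x+\xi|\le z].$$
For $m=c+sx$ near $c$,
$$E_m\pi=h-(h-\alpha_c)(1-J(x))+\alpha'_cI(x),$$
up to the contribution of the other window, which is negligible together with its first two derivatives.

Require $E_m\pi$ and $\psi$ to have the same values and derivatives at $a$ and $b$. We have $J'(0)=I(0)=0$ and $I'(0)\to2\varphi(0)>1/2$. These four linear equations are thus diagonal up to negligible entries. Up to negligible errors, their solution is
$$h-\alpha_c=\frac{h-\psi(c)}{1-J(0)},\qquad \alpha_c'=\frac{s\psi'(c)}{I'(0)}.$$
This gives (11). We check the inequality $E_m\pi\ge\psi(m)$ in three regions.

For $0\le x\le z$, we have $J'(x)=2\varphi(z)e^{-x^2/2}\sinh(zx)\ge z\varphi(z)x$, and $J$ is even. Also $|I''|\le2$ and $s^2\psi''\le Cs$. Hence, for $|x|\le z$,
$$E_m\pi-\psi(m)\ge\tfrac12\big[(h-\alpha_c)z\varphi(z)-Cs\big]x^2\ge0,$$
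because $z\varphi(z)/s\ge z^2\bar\Phi(z)/s\to\infty$.

For $zs\le|m-c|\le s^{3/4}$, we have $J\ge1/2$, so $E_m\pi\ge(h+\psi(c))/2-o(1)$. Taylor's formula gives $\psi(m)\le\psi(c)+o(1)$ there. At all remaining points, $E_m\pi=h-o(1)$. ∎

### C. Algorithm design

Consider a dilemma. We describe the strategy of station $i$, which monitors station $j$; the other strategy is built in the same way. Write $a=a_j^*$, $b=b_j$, $\sigma=\sigma_j$ and
$$f_G(m)=u_j(m,a_i^*),\qquad f_B(m)=u_j(m,b_i).$$
Reflecting the action interval if necessary, assume $b>a$. By concavity, $g=f_G'(a)=|g_j|>0$. Choose constants with
$$\max f_B<h_B<w_B<u_j^*,\qquad h_G>\max f_G.$$

*Blocks.* Divide time into blocks of $T$ intervals, where $\beta=\delta^T$ tends to a constant $\beta_0<1$ chosen below. Group the blocks into rounds of $K$, indexed $n=0,\dots,K-1$. Both stations use the same blocks and rounds. The parameters $K$ and $\kappa,\eta>0$ stay fixed as $\delta\to1$. Throughout a block, station $i$ plays $a_i^*$ in mode $G$ and $b_i$ in mode $B$. It starts in mode $G$.

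Within a block use the weights $\omega_t=(1-\delta)\delta^t/(1-\beta)$. Let $m$ be the weighted average of $j$'s actions, and $Y$ that of $i$'s measurements. The error $Y-m$ is normal with variance
$$s^2=\sigma^2s_0^2\,\frac{1+\beta}{1-\beta}.$$
Station $i$ draws a standard normal $\zeta$ and forms
$$Y'=Y+\kappa s\zeta,\qquad Y''=Y-s\zeta/\kappa.$$
Their errors are independent, with standard deviations $s'=s\sqrt{1+\kappa^2}$ and $s''=s'/\kappa$.

*Hidden test.* Put $\Lambda=(1+\kappa)g\sigma\varrho$ and $z_n=\beta^n(1-\beta)gs'/\Lambda$. Each $z_n^2$ is of order $\log(1/s)$. In block $n$, station $i$ privately raises a flag with probability
$$\begin{cases}s\bar\Phi(z_n),&Y'\le a+z_ns',\\ 1,&a+z_ns'<Y'\le(a+b)/2,\\ q_n,&Y'>(a+b)/2.\end{cases}$$
Let $p_n(m)$ be the overall probability of the flag. Choose $q_n$ so that $p_n(b)=p_n(a)$. The chance of crossing the midpoint from $a$ or $b$ is negligible, so both $q_n$ and $p_n(a)$ equal $\bar\Phi(z_n)(1+O(s))$. Define
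$$H_n(m)=\frac{\Lambda}{\beta^n(1-\beta)}\log\frac{p_n(m)}{p_n(a)}.$$
Then $H_n(a)=H_n(b)=0$, and
$$H_n'(a)=g+O(z_n^{-2}),\qquad H_n'(b)=o(1),\qquad H_n\ge-o(1),\qquad H_n''\ge-C/s. \tag{12}$$
The first estimate uses $\varphi(z)/\bar\Phi(z)=z+O(1/z)$. The second holds because the flag rule is constant near $b$. The third follows from $p_n(m)/p_n(a)\ge s/2$. The fourth holds because $p_n(m)e^{m^2/(2s'^2)}$ is a mixture of exponentials, and hence log-convex.

If all $K$ flags of a round are raised, station $j$ will be charged
$$P=\frac{\Lambda}{\beta^K\prod_np_n(a)}.$$
We have $P\to0$. Indeed,
$$\sum_nz_n^2\le\frac{(1+\kappa^2)g^2\sigma^2s_0^2}{\Lambda^2}=\Big(\frac{1+\kappa^2}{(1+\kappa)^2}+o(1)\Big)\log\frac1{1-\delta},$$
so $\prod_np_n(a)\ge(1-\delta)^{1/2-c}$ for some $c>0$.

*Mode changes.* For $M\in\{G,B\}$, apply Lemma 2 with noise level $s''$, $\psi=f_M-H_n$ and $h=h_M$. Its hypotheses follow from (12). Call the result $\pi_{M,n}$.

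In mode $G$ we have $\psi(a)=u_j^*$, $\psi'(a)=O(1/\log(1/s))$ and $\psi(b)=f_G(b)>u_j^*$. So for $\delta$ close to 1, (11) gives
$$\pi_{G,n}\ge w_G:=u_j^*-C_1\eta\varrho,$$
with $C_1$ independent of $\eta$.

After block $n$ in mode $M$, station $i$ draws its next mode $M'$ so that $w_{M'}$ has conditional mean
$$w_M+\frac{1-\beta}{\beta}\big(w_M-\pi_{M,n}(Y'')\big)-P\,\mathbf 1\{n=K-1\text{ and all flags of the round are raised}\}. \tag{13}$$
This is possible if (13) lies in $[w_B,w_G]$. By (11), for $\delta$ near 1 the functions $\pi_{M,n}$ have a bound that depends only on the game. Choose $\beta_0$ so that the middle term has modulus at most $(w_G-w_B)/2$. This term is nonpositive in mode $G$, and at least a positive constant in mode $B$. As $P\to0$, the rule is well defined for $\delta$ close to 1.

**Theorem 4.** *In a dilemma with private measurements, for all $\delta$ close to 1 there is an exact Nash equilibrium, using no messages and no shared randomness, with*
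$$E\ell\le\big(|g_1|\sigma_1+|g_2|\sigma_2+o(1)\big)\varrho.$$

*Proof:* Let $j$ play any strategy against the one above. Consider a round with modes $M_n$ and average actions $m_n$. By concavity, $j$'s average payoff in block $n$ is at most $f_{M_n}(m_n)$.

Station $i$ does not react within a block. The error in $Y''$ is therefore independent of $(M_n,m_n)$, and Lemma 2 gives
$$E\big[f_{M_n}(m_n)-\pi_{M_n,n}(Y'')\big]\le EH_n(m_n).$$
The errors in $Y'$ and the coins for the flags affect nothing until the round ends. They are thus independent of all modes and actions of that round, and all flags are raised with probability $E\prod_np_n(m_n)$.

Put $R=\prod_np_n(m_n)/p_n(a)$. Telescoping (13), we get
$$E\Big[\sum_n\beta^n(1-\beta)f_{M_n}(m_n)+\beta^Kw_{M_K}-w_{M_0}\Big]\le\Lambda E[\log R-R]\le-\Lambda.$$
Summing over rounds,
$$EU_j\le w_G-\frac{\Lambda}{1-\beta^K}.$$

Every inequality is an equality if $j$ holds its action at $a$ or at $b$ throughout each block, however it chooses between them. The strategy constructed for $j$ does so. The two strategies are therefore best responses to each other, and
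$$u_j^*-EU_j=\Big(C_1\eta+\frac{(1+\kappa)|g_j|\sigma_j}{1-\beta^K}\Big)\varrho.$$
Taking $\kappa$ small, $K$ large and then $\eta$ small completes the proof. ∎

## V. Public Measurements and Larger Networks

### A. Single selfish station

Call the measurements *public* if, in each interval, one reading $a_k+\sigma_k\xi_k$ of each station is seen by everyone, including $k$. For two stations these are the readings of Section IV, disclosed to both. The next theorem gives the benchmark. Its proof adapts known arguments [8], [12], [19] to our model.

**Theorem 5.** *In a regular game, the infimum of the loss over Nash equilibria is $\Theta(1-\delta)$ if measurements are public. The same holds if they are private, $N\ge3$, and stations can broadcast messages.*

*Proof:* For the lower bound, let station 1 offset its action in the direction of $g_1$, as in Lemma 1, but alter no measurement. The analogue of (9), with $x\to0$ and Cauchy–Schwarz, gives $s_0(c-C\sqrt{ED})\le C\sqrt{ED}$ for some $c>0$. Hence $1-\delta\le C\,ED\le C\,E\ell$.

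For the upper bound, the rank condition shows that the payoff set contains a $C^2$ hypersurface tangent at $u^*$ to the plane $\sum_kw_k=W(a^*)$. It also contains a point below this plane. Its convex hull therefore contains a ball with center $o$ and radius $r$ that touches the plane at $u^*$, for every small $r$.

Fix a small $\lambda_0>0$. For each unit vector $\lambda$, choose measurably an action profile $a(\lambda)$ as follows. If two coordinates of $\lambda$ have modulus at least $\lambda_0$, maximize $\lambda\cdot u$. Otherwise $\lambda$ is near some $e_k$ or $-e_k$; let the others play $a^*_{-k}$ or $b_{-k}$ respectively, and let $k$ best respond. Then $u_k$ is strictly above or below $u_k^*$, respectively. For small $r$ and $\lambda_0$, in every case
$$\lambda\cdot(u(a(\lambda))-o)\ge r.$$

For each station $k$ that is not best responding, there is $k'\ne k$ with $|\lambda_{k'}|\ge\lambda_0$. Take a reading $y$ of $k$: either the public one, or the report of a third station. Charge $k$ a nonnegative multiple of $\mathbf 1\{y>2\}$ or of $\mathbf 1\{y<-1\}$, centered to have mean zero at $a(\lambda)$. The expected charge is convex in $a_k\in[0,1]$. A bounded multiple cancels $\partial_ku_k(a(\lambda))$, and so makes $a_k(\lambda)$ optimal. Credit $k'$ with $\lambda_k/\lambda_{k'}$ times the charge. The resulting vector $X$ of net credits is bounded, has mean zero, and satisfies $\lambda\cdot X=0$. No station's credit depends on its own reports.

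At a promised payoff vector $w=o+\rho\lambda$, play $a(\lambda)$ and move to $w'$, where
$$\delta w'=w-(1-\delta)\big(u(a(\lambda))-X\big).$$
For $0\le\rho\le r$,
$$|w'-o|^2\le\rho^2-2\rho(r-\rho)(1-\delta)+C(1-\delta)^2.$$
So for a large constant $C_2$ and $\delta$ near 1, the ball of radius $r-C_2(1-\delta)$ is invariant. For any strategy of $k$, its accumulated payoff plus $\delta^tw_k(t)$ is a supermartingale, and it is a martingale under compliance. Every point of this ball is thus an equilibrium payoff, including one within $O(1-\delta)$ of $u^*$. ∎

**Corollary 1.** *In every dilemma, the optimal equilibrium loss is $\Theta(\varrho)$ with private measurements, whether or not communication is allowed. It is $\Theta(1-\delta)$ when the same measurements are public.*

A mediator that sees the readings directly could announce them, and so also attains $O(1-\delta)$. The larger loss arises because the readings must pass through the interested parties.

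### B. Multiple selfish stations

A third station helps in Theorem 5 because it is a neutral witness. The aim in [1], however, is that no group should increase its aggregate channel time. The corresponding requirement on aggregate payoffs restores the slower rate for every $N$. Define the *defect* of a protocol as the maximum of $ED$ and of the gains $\gamma_S$ over all nonempty proper subsets $S$.

**Theorem 6.** *With private measurements, every protocol has defect $\Omega(\varrho)$ as $\delta\to1$. With jamming, a protocol without messages has defect $O(\varrho)$. In particular, the optimal defect in the DOS game is $\Theta(\varrho)$ for every fixed $N\ge2$.*

*Proof:* For the lower bound, take $\alpha_1=\operatorname{sign}(g_1)\sigma_1/\sqrt{N-1}$ and all other $\alpha_k=0$, so that $\Gamma>0$. Suppose that the defect is at most $\varepsilon=c\varrho$. Use Lemma 1 with $x=(\log(1/\varepsilon))^{-1/2}$. By (10) and $|\ell|\le CD$, the right side of (8) is at most $Cc\varrho$. The left side is $(\sqrt2\,\Gamma-o(1))\varrho$. This is impossible for small $c$.

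For the upper bound, use blocks and weights as in Section IV-C, and put $h=c_1/\varrho$ for a small constant $c_1$. Each station plays its target action until it raises an alarm, and then jams forever. After each block, for each $k\ne i$ and each sign, station $i$ computes
$$X=\sum_t\lambda_t(e_t^2\pm e_t),\qquad e_t=y_{ik}(t)-a_k^*,\qquad \lambda_t=\frac{h\omega_t}{1+2\sigma_k^2h\omega_t}.$$
It raises an alarm with probability $\min(1,Z)$, where $Z=e^X/(hE_0e^X)$ and $E_0$ refers to $k$ playing $a_k^*$.

Outsiders do not react within a block, so we may condition on the coalition's actions in it. Put $d_t=a_k(t)-a_k^*$ and $\mu=\sum_t\omega_t(d_t^2\pm d_t)\le2$. A Gaussian integral gives
$$EZ=e^{h\mu}/h\ge\mu.$$
We have $\max_t\lambda_t\to0$, and the cumulant generating function of $e_t^2\pm e_t$ has uniformly bounded second derivative near zero. Therefore each of
$$\log\frac{EZ^2}{(EZ)^2},\qquad \log EZ-E\log Z,\qquad \operatorname{Var}(\log Z)$$
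is at most $C\sum_t\lambda_t^2$. This is at most $\frac14\log h$ if $c_1$ is small enough, given $\beta_0$.

For $0<\mu\le h^{-1/4}$, Cauchy–Schwarz gives
$$E\min(1,Z)\ge E\frac Z{1+Z}\ge\frac{(EZ)^2}{EZ+EZ^2}\ge\frac\mu2.$$
For larger $\mu$, we have $E\log Z\ge h^{3/4}-2\log h$, so Chebyshev's inequality gives $\Pr(Z\ge1)\ge1/2$. In both cases the alarm probability is at least $\mu/4$.

Now let $S$ be a proper coalition, and let $\bar\mu\ge0$ be the largest $\mu$ over its members and both signs. While no outsider jams, Taylor's formula bounds its average payoff in the block by $u_S^*+C\bar\mu$, with $C$ independent of $\beta_0$. Once an outsider jams, it receives zero. For $\beta_0$ close to 1,
$$(1-\beta)(u_S^*+C\bar\mu)+\beta(1-\bar\mu/4)u_S^*\le u_S^*.$$
Iterating over blocks shows that no deviation gives $S$ more than $u_S^*$.

In honest play, the first alarm occurs with probability $O(1/h)=O(\varrho)$ per block. Hence $ED=O(\varrho)$ and $EU_S\ge u_S^*-O(\varrho)$, which gives $\gamma_S=O(\varrho)$. ∎

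## VI. Conclusions

The conflict between deterrence and stability cannot be removed by tuning. Smooth controllers that resist $N-1$ stations have a pole of modulus at least $1/\delta$. For patient stations in DOS, and in other nondegenerate games with jamming, an asymmetric design resists $N-2$ stations with all poles at zero. Arbitrary strategies do not escape the cost when measurements carry private Gaussian errors: in two-station dilemmas the optimal loss rises from order $1-\delta$ to order $\sqrt{(1-\delta)/\log(1/(1-\delta))}$, and communication does not change this order.

The results have limits. The stability in Theorem 2 is local, and the protocol of Theorem 6 is only an approximate equilibrium. Both use permanent jamming and, in DOS, concern access probabilities with fixed rate thresholds. The factor of at most $\sqrt2$ between Theorems 3 and 4 remains open, as does a matching construction for regular two-station games that are not dilemmas.
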